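# Limits of Maximin-Aware Allocations of Indivisible Goods with Symmetric and Asymmetric Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximin-awareness (MMA) lets an agent who sees only her own bundle verify that somebody else is no better off. For additive chores, Wei, Li and Li [IJCAI 2023] showed that its up to one relaxation, MMA1, can always be satisfied. For additive goods and equal weights, they obtained a 0.618-approximation of MMA1 and of the stronger notion MMAX. We show that this ratio cannot be raised to 1. For every fixed $k$, there is a constant $\gamma>0$ such that, for all sufficiently large $n$, some instance with $n$ equal-weight agents and two additive valuations has no $(1-\gamma/\log n)$-approximation of MMA up to $k$ goods. In particular, MMA1 and MMAX allocations of additive goods need not exist. For any fixed number $n\ge4$ of additive agents whose weights differ by a factor of at most $\rho$, we show that the optimal MMA1 ratio for goods is $\Theta(\rho^{-1/2})$.

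## 1 Introduction

A platform that divides indivisible resources among many users often cannot show each user what the others receive. A useful fairness guarantee must then be checkable from one's own bundle. Proportionality has this feature but is frequently infeasible. Its best-known relaxation, the maximin share (MMS) [1], can also be infeasible, even for additive valuations [4]. This motivates weaker guarantees that might hold exactly in every instance.

### 1.1 Maximin-Aware Fair Allocation

Following work on epistemic fairness [13], Chan, Chen, Li and Wu [2] introduced *maximin-awareness* (MMA). An agent is satisfied if every division of the remaining goods gives somebody a bundle that she values no more than her own. The relaxations MMA1 and MMAX first discard some good, or an arbitrary good, outside her bundle. For additive valuations and equal weights, MMS implies MMA1, and MMA1 allocations exist for three agents [2]. This leaves open whether they exist for every number of agents.

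Wei, Li and Li [3] extended these notions to chores and to weighted agents. For chores, they proved that MMA1 allocations exist for all weights and that MMAX allocations exist for equal weights. For goods, they proved a 0.618-MMAX guarantee under equal weights, and showed that exact MMA1 can fail under unequal weights. We ask how far these results can be improved.

### 1.2 Our Problem and Main Contribution

All valuations and costs in this paper are additive. We write MMA$k$ for the relaxation in which an agent may discard up to $k$ goods of her choice outside her bundle.

**Symmetric agents.** For every fixed $k$ and all sufficiently large $n$, the best MMA$k$ ratio for $n$ equal-weight agents is at most $1-\Omega(1/\log n)$ (Theorem 3). The instances use two valuations, which rank the goods identically. Thus neither existence theorem of [3] for chores carries over to goods. The hidden constant depends on $k$ and is extremely small, and the required $n$ is extremely large.

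The dependence on $n$ is correct up to the power of the logarithm. By [3], every $\alpha$-MMS allocation with equal weights is $\frac{\alpha}{2-\alpha}$-MMA1. Feige and Grinberg showed that $(1-O(\log\log n/\sqrt{\log n}))$-MMS allocations exist (see [6, Section 1.1]). Hence the optimal MMA1 ratio is $1-(\log n)^{-\Theta(1)}$.

The construction also limits the results for chores. For every fixed $k$ and large $n$, there is an equal-weight instance in which every MMA1 allocation leaves more than $k$ agents violating MMA by a factor $1+\Omega(1/\log n)$ (Theorem 4).

**Asymmetric agents.** Let $\rho$ bound the ratio between any two weights. For goods and every fixed $n\ge4$, the optimal MMA1 ratio is $\Theta(\rho^{-1/2})$ (Theorem 9). With unrestricted weights, no positive approximation of MMA1 or MMAX can therefore be guaranteed, already for four agents.

### 1.3 Other Related Work

Perturbing a common base valuation to obtain an MMS counterexample goes back to Kurokawa, Procaccia and Wang [4]. Ezra and Garbuz [5] proved an MMS shortfall of $\Omega(1/\log^2n)$, which Feige and Grinberg [6] improved to $\Omega(1/\log n)$. We obtain the latter rate for the weaker notion MMA$k$. From [6] we borrow the use of two competing partitions, and geometrically growing stages whose bundles take one item from one stage and two from the next. Their instances are repaired by one extra copy of a good [7, Proposition 4], so we need a sturdier construction.

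The closest work in this respect is [7], which shows that MMS can require arbitrarily many extra copies. For plain non-existence of MMA1, any such obstruction with bundles of bounded size could replace ours. Our construction tolerates a constant surplus of goods and a multiplicative loss of order $1/\log n$ simultaneously.

Obstructions that survive a constant surplus were found for bin packing in [8] and developed in [9, 10]. Our Lemma 5 is a tree construction in that spirit, and we claim no novelty for its mechanism. Its two-parameter recursion follows Pálvölgyi [11]. Our weighted algorithm modifies the round-robin rule of Farhadi et al. [12].

The introduction of the arXiv version of [2] lists identically ranked additive valuations among the classes with an exact MMAX guarantee. Theorem 3 shows that this remark cannot hold as stated.

## 2 Preliminaries

There are $n$ agents with weights $w_i>0$ and a set $M$ of goods. Agent $i$ has a nonnegative additive valuation $v_i$. An allocation $(A_1,\ldots,A_n)$ is a partition of $M$, and $A_{-i}=M\setminus A_i$. An instance is *ordered* if all agents rank the items in the same way.

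### 2.1 Maximin-Awareness and Its Relaxations

For $B\subseteq M$, let
$$\mathsf{MMS}_i(B,n-1)=w_i\max_{(Z_j)_{j\ne i}}\ \min_{j\neq i}\frac{v_i(Z_j)}{w_j},$$
where the maximum is over partitions of $B$ among the other agents. Only the ratios of the weights matter.

**Definition 1 (MMA$k$ and MMAX).** An allocation is $\alpha$-MMA$k$ if every agent $i$ has a set $F\subseteq A_{-i}$ with $|F|\le k$ such that
$$v_i(A_i)\ge\alpha\cdot\mathsf{MMS}_i(A_{-i}\setminus F,n-1).$$
It is $\alpha$-MMAX if this inequality holds for every agent $i$ and every singleton $F\subseteq A_{-i}$. We omit $\alpha$ when it equals 1.

Every $\alpha$-MMAX allocation is $\alpha$-MMA1, and hence $\alpha$-MMA$k$ for all $k\ge1$.

For chores we consider only equal weights. Given additive costs $c_i$, the share $\mathsf{MMS}_i(B,n-1)$ is the least possible maximum cost in an $(n-1)$-partition of $B$. MMA requires $c_i(A_i)\le\mathsf{MMS}_i(A_{-i},n-1)$. MMA1 requires this after one chore is omitted from the left-hand side.

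### 2.2 Scored Systems

It is convenient to specify the permitted bundles first and enforce them by item values afterwards.

**Definition 2 (Scored system).** A scored system has items called *parts* and *anchors*. Each part has one of six *kinds*, $L,R,C_1,C_2,G_1,G_2$. Each anchor has a *shape*, which is a multiset of at most three kinds. A bundle is *proper* if it consists of one anchor and parts whose kinds form that anchor's shape.

Each item has two integer scores, $\sigma_1$ and $\sigma_2$. These rank the parts of each kind identically, and likewise the anchors of each shape. A proper bundle is *$t$-acceptable* if its total $\sigma_t$-score is nonnegative.

## 3 Connections between Scored Systems and MMA

Our lower bounds for symmetric agents follow from the next proposition, which is proved in Section 4.

**Proposition 1.** *For every integer $D\ge1$ there is a constant $K$ such that, for all sufficiently large $N$, some scored system with $N$ anchors and scores of absolute value at most $K\log N$ has the following properties.*

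1. *For each $t\in\{1,2\}$, the items have a partition $\mathcal P_t$ into $N$ proper $t$-acceptable bundles.*
2. *Let $\mathcal F$ consist of at least $N-D$ disjoint proper bundles, each of which is 1-acceptable or 2-acceptable. Then, for some $t$, at most $N/4$ members of $\mathcal F$ are $t$-acceptable.*

We turn such a system into valuations as follows. Let $T=16\cdot4^6+1$ and number the kinds $0,\ldots,5$. A part of kind $j$ has *size* $2(4^6+4^j)$. An anchor has size $T$ minus the total size of its shape. Set
$$H=1+8\max_{t,e}|\sigma_t(e)|,\qquad \tau=HT,$$
and define positive integer values and costs by
$$v^t(e)=H\cdot\operatorname{size}(e)+\sigma_t(e),\qquad c^t(e)=H\cdot\operatorname{size}(e)-\sigma_t(e).$$
The functions $v^1,v^2$ rank the items identically, as do $c^1,c^2$.

**Lemma 2.** *A bundle has size exactly $T$ if and only if it is proper. A bundle of size at most $T$ has at most seven items. Under each of $v^1,v^2,c^1,c^2$, a bundle of size below $T$ has total below $\tau$, and a bundle of size above $T$ has total above $\tau$.*

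*Proof.* Proper bundles have size $T$ by definition. Every shape has size below $8\cdot4^6$, so anchors have odd size greater than $T/2$. Parts have even size. A bundle of size $T$ therefore contains exactly one anchor, and its parts have the same total size as the anchor's shape. In particular, there are at most three parts. The base-4 digits of half their total size give the number of parts of each kind, so the bundle is proper.

Every item has size greater than $T/8$, which gives the second claim. A bundle of size below $T$ thus has total at most $\tau-H+7\max|\sigma_t(e)|<\tau$. A bundle of size above $T$ contains at most eight items whose size already exceeds $T$. Its total is at least $\tau+H-8\max|\sigma_t(e)|>\tau$. ∎

**Theorem 3.** *For every $k\ge1$ there is $\gamma>0$ such that, for all sufficiently large $n$, some ordered goods instance with $n$ equal-weight agents and two additive valuations has no $(1-\gamma/\log n)$-MMA$k$ allocation. In particular, it has no MMA1 or MMAX allocation.*

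*Proof.* Apply Proposition 1 with $D=(k+6)(T+1)$ and $N=n+k+6$. Give valuation $v^1$ to $\lfloor n/2\rfloor$ agents and $v^2$ to the others. Since $\tau=O(\log n)$ for fixed $k$, it suffices to exclude an $\alpha$-MMA$k$ allocation with $\alpha>1-1/\tau$. Suppose that one exists.

Assume that an agent $i$ with valuation $v^t$ receives less than $\tau$. By Lemma 2, $|A_i|\le7$. For any $F$ with $|F|\le k$, at least $N-7-k=n-1$ bundles of $\mathcal P_t$ avoid $A_i\cup F$. Hence
$$\mathsf{MMS}_i(A_{-i}\setminus F,n-1)\ge\tau.$$
But $v_i(A_i)\le\tau-1<\alpha\tau$, a contradiction.

Thus every agent receives value at least $\tau$, and therefore size at least $T$. The total size is $NT$, so at most $(k+6)T$ bundles have size above $T$. The remaining bundles number at least $N-D$. Each is proper and acceptable for its owner's type. Each type owns at least $\lfloor n/2\rfloor-D>N/4$ of them, contradicting Proposition 1. ∎

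**Theorem 4.** *For every $k\ge1$ there is $\gamma>0$ such that, for all sufficiently large $n$, some ordered chores instance with $n$ equal-weight agents and two additive cost functions has the following property. In every MMA1 allocation, more than $k$ agents satisfy*
$$c_i(A_i)>(1+\gamma/\log n)\cdot\mathsf{MMS}_i(A_{-i},n-1).$$

*Proof.* Use the same $D$, take $N=n-1$, and split the agents as evenly as possible between $c^1$ and $c^2$. Restricting $\mathcal P_t$ to $A_{-i}$ shows that $\mathsf{MMS}_i(A_{-i},n-1)\le\tau$. By Lemma 2, each bundle of an MMA1 allocation has size at most $T$ after one chore is removed. Its size is therefore at most $2T$.

Suppose that at most $k$ agents have cost above $\tau$. All other bundles have size at most $T$. The total size is $(n-1)T$, so at most $(k+1)T$ bundles have size below $T$. Hence all but $k+(k+1)T\le D$ agents hold proper bundles acceptable for their types. This contradicts Proposition 1 as before. More than $k$ agents thus have cost at least $\tau+1$, and $\tau=O(\log n)$. ∎

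## 4 Constructing the Scored System

The system has three components. A *switch*, whose size depends only on $D$, can supply either of two sides but cannot substantially supply both. On each side, an *amplifier* with $O(\log N)$ stages turns a shortage into one that affects linearly many items. Finally, the *bulk* contains most of the anchors. If side $t$ is short, few bulk bundles are $t$-acceptable.

### 4.1 Placing Rods in Two Intervals

A *rod* has a positive rational length. Placing a rod of length $\lambda$ at a point $x$ covers $[x,x+\lambda)$. All intervals below are half-open and have rational endpoints.

We use one simple observation. If rods of length at least $\lambda$ start in an interval of length at most $\lambda$, they all cover the rightmost of their starting points.

**Lemma 5.** *Let $a,b,E\ge0$ be integers and let $I,J$ be disjoint nonempty intervals. There are finitely many rational points in $I\cup J$, called posts, and finitely many rods with the following properties.*

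1. *All rods can be placed at distinct posts so that they lie inside $I$ and cover each point at most $a$ times. The same holds for $J$ and $b$.*
2. *Whenever all but at most $E$ rods are placed at distinct posts, some point of $I$ is covered at least $a$ times or some point of $J$ is covered at least $b$ times.*

*Proof.* We use induction on $a+b$, for all $E,I,J$ simultaneously. If $a=0$ or $b=0$, take no posts and no rods.

Otherwise, let $p=E+a+b$. In each of $I$ and $J$, mark $2p+1$ consecutive cells of a common small length $\delta$. Call the last cell *spare*. Put *top posts* at the left endpoints of cells $1,3,\ldots,2p-1$ on both sides. Create $p$ *top rods* of length $2\delta$.

For each of the $4p$ non-spare cells, we construct a *child* by induction.

- For a cell of $I$, the child has parameters $(a-1,b)$. Its first interval lies in this cell and its second lies in the spare cell of $J$.
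- For a cell of $J$, the child has parameters $(a,b-1)$. Its first interval lies in the spare cell of $I$ and its second lies in this cell.

Reserve pairwise disjoint spaces for these intervals, avoiding the top posts, and build the children one at a time. Choose both intervals of child $j$ shorter than every rod of the earlier children. Give it the exception parameter
$$E_j=E+4p(a+b)+(\text{number of posts created before child }j).$$

For the first property, place the top rods at the top posts of $I$, and place each child's rods in its first interval. Points in non-spare cells are covered at most $1+(a-1)$ times. Points in the spare cell are covered at most $a$ times. The placement in $J$ is symmetric.

For the second property, suppose that all points of $I$ are covered fewer than $a$ times and all points of $J$ fewer than $b$ times. By the observation, fewer than $a+b$ top rods in total start in the last two cells of $I$ or of $J$. At least $a+b$ top rods are placed. One therefore starts in an earlier cell and covers the whole next cell, which is not spare. By symmetry, assume that this cell lies in $I$, and let $j$ be its child.

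At most $E$ rods of child $j$ are unplaced. Each earlier post holds at most one of its rods. By the observation, the posts of each later child hold fewer than $a+b$ of them. Thus all but $E_j$ rods of child $j$ lie at its own posts.

By induction, these rods cover a point of its first interval at least $a-1$ times, or a point of its second interval at least $b$ times. The top rod covers its entire first interval, so both cases contradict our assumption. ∎

### 4.2 The Items and the Two Partitions

Fix $D$ and put $r=10^6D$. Let $x_1=0$, $x_2=3$ and $I_t=[x_t,x_t+2)$. Apply Lemma 5 to $I_1,I_2$ with $a=b=r$ and $E=D+2r$. Let $\Pi$ be the resulting set of posts. The posts and rods depend only on $D$.

Given a large $N$, choose an integer $\ell\ge1$ such that $Q=2^\ell r$ satisfies
$$48Q\le N<96Q.$$
We may assume that $Q\ge|\Pi|+2r$. Put $S=2\ell$ and, for $0\le s\le S$, define
$$q_s=2^{\lceil s/2\rceil}r,\qquad u_s=\begin{cases}2&s\text{ even},\\1&s\text{ odd}.\end{cases}$$
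Thus $q_0=r$ and $q_S=Q$. We first give every item a rational *base score*.

**Switch.** An $L$-part *at* $x$ has base score $-x$, and an $R$-part at $x$ has base score $x$. Create one of each at every post. For each $t$, also create $r$ $L$-parts at $x_t$, $r$ $R$-parts at $x_t$, and $r$ $R$-parts at $x_t+2$.

There are $|\Pi|+2r$ anchors of shape $\{L,R\}$. For each rod of length $\lambda$, one of them has base score $-\lambda$. The others have base score zero.

**Amplifier on side $t$.** The $C_t$-parts have *stages* $0,\ldots,S$. Stage 0 has $r$ *plain* parts, and stage $s\ge1$ has $2q_{s-1}$ plain parts. Each stage $s$ also has $q_s$ *bonus* parts. At stage $s$, plain parts have base score $-6s$ and bonus parts have base score $-6s+u_s$. The anchors are as follows.

| Anchor | Number | Shape | Base score |
|---|---|---|---|
| Input | $r$ | $\{R,C_t\}$ | $-(x_t+2)$ |
| Level $s$, for $0\le s<S$ | $q_s$ | $\{C_t,C_t,C_t\}$ | $6(3s+2)-u_s$ |
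| Level $S$ | $Q$ | $\{C_t,G_t\}$ | $6S-2$ |

Each amplifier has $r+\sum_s q_s=4Q-2r$ anchors. The number $N'$ of anchors created so far is therefore at most $9Q$.

**Bulk.** Put $m=\lfloor(N-N')/Q\rfloor$, so that $39\le m\le95$. For each $t$ and each *grade* $a\in\{0,\ldots,m\}$, create $Q$ parts of kind $G_t$ with base score $2a/m$. For each *index* $j\in\{1,\ldots,m\}$, create $Q$ bulk anchors of shape $\{G_1,G_2\}$ with base score $-2(2j-1)/m$.

Finally, add fewer than $Q$ anchors with empty shape and base score zero, bringing the total to $N$. Fewer than $10Q$ anchors are not bulk anchors.

**Scores.** The base scores have a common denominator $\Delta$ that depends only on $D$, since $m\le95$. To obtain $\sigma_t$, multiply every base score by $100\Delta$ and make two corrections:

- add $a$ to each $G_t$-part of grade $a$;
- subtract $j$ from each bulk anchor of index $j$.

The resulting scores are integers of magnitude $O(\log N)$ for fixed $D$, and they meet the ranking requirement of Definition 2. The corrections in a proper bundle total at most 95. Consequently, **every acceptable bundle has nonnegative base score.**

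**Lemma 6.** *For each $t$, the items can be partitioned into proper $t$-acceptable bundles.*

*Proof.* Write $t'=3-t$.

On side $t$, give each input anchor an $R$-part at $x_t+2$ and a plain part of stage 0. For $s<S$, give each level-$s$ anchor a bonus part of stage $s$ and two plain parts of stage $s+1$. Give each level-$S$ anchor a bonus part of stage $S$ and a part of grade 0.

On side $t'$, give each input anchor an $R$-part at $x_{t'}$ and a bonus part of stage 0. For $s<S$, give each level-$s$ anchor a plain part of stage $s$ and two parts of stage $s+1$. Both of the latter are bonus parts if $s$ is even, and exactly one is if $s$ is odd. Give each level-$S$ anchor a plain part of stage $S$ and a part of grade $m$.

This uses all amplifier parts. All these bundles have nonnegative base score and nonnegative correction.

Give each bulk anchor of index $j$ a $G_t$-part of grade $j$ and a $G_{t'}$-part of grade $j-1$. This uses the remaining graded parts, and each such bundle has $\sigma_t$-score zero.

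It remains to complete the switch. Place all rods inside $I_{t'}$ as in Lemma 5. Since no point is covered more than $r$ times, a left-to-right greedy assignment divides the rods into $r$ classes of pairwise disjoint rods. For a class with starting posts $y_1<\cdots<y_h$, put $y_0=x_{t'}$ and $y_{h+1}=x_{t'}+2$. Pair an $L$-part at $y_i$ with an $R$-part at $y_{i+1}$ for $0\le i\le h$. For $i\ge1$, give this pair the anchor of the rod starting at $y_i$.

Pair the two parts at every unused post, and pair the remaining parts at $x_t$. Give zero-score anchors to all pairs that still lack one. Every resulting bundle has nonnegative score. Anchors with empty shape remain singletons. ∎

### 4.3 Every Large Family Fails One Type

Fix a family $\mathcal F$ as in Proposition 1. It leaves at most $D$ anchors unused, and hence at most $D$ $R$-parts unused. We name bundles after their anchors.

**Lemma 7.** *For some side $t$, all but at most $D$ of the input bundles of that side in $\mathcal F$ contain a bonus part of stage 0.*

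*Proof.* To a bundle with an $L$-part at $x$ and an $R$-part at $y$, associate the interval $[x,y)$. Nonnegative base score gives $x\le y$. If the anchor represents a rod, this interval contains that rod placed at $x$.

To an input bundle of side $t$ with an $R$-part at $y$, associate $[x_t,y)$. Here $x_t\le y$, because every $C_t$-part has base score at most 2.

Fix $z\in I_1\cup I_2$. Regard each input anchor of side $t$ as located at $x_t$. The $L$-parts and input anchors located at or before $z$ outnumber the $R$-parts there by exactly $r$. The number of associated intervals containing $z$ equals the number of their left endpoints at or before $z$ minus the number of their right endpoints there. It is therefore at most $r+D$.

All but at most $D+2r$ rod anchors are bundled with the $L$-part of a post. By Lemma 5, some point $z$ of some $I_t$ is covered by at least $r$ rods. Thus at most $D$ input bundles of side $t$ have $y\ge x_t+2$. Each of the others needs a $C_t$-part of positive base score, and only the bonus parts of stage 0 qualify. ∎

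From now on, $t$ denotes this side.

**Lemma 8.** *At most $100DQ/r$ of the $G_t$-parts of grade $m$ lie in bulk bundles of $\mathcal F$.*

*Proof.* For this proof, delete the exceptional input bundles of Lemma 7. At most $2D$ anchors are now unused. We consider only the amplifier on side $t$.

For $s<S$, call a level-$s$ bundle *regular* if its parts have stages $s,s+1,s+1$. Call a level-$S$ bundle regular if its $C_t$-part has stage $S$. Let $b_s$ be the number of irregular bundles at level $s$.

We first bound the $b_s$. Let $\theta=3/4$ and give each part of stage $s$ the *price* $\theta^s$. Give an input anchor the *quota* 1, a level-$s$ anchor with $s<S$ the quota $\theta^s+2\theta^{s+1}$, and a level-$S$ anchor the quota $\theta^S$. The sum of all quotas equals the sum of all prices. Every remaining input bundle and every regular bundle has price equal to its quota.

Consider a level-$s$ bundle with $s<S$ and stages $s_1,s_2,s_3$. Its bonuses total at most 6 and $u_s\ge1$. Nonnegative base score therefore implies $s_1+s_2+s_3\le3s+2$. Define
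$$f(x)=\theta^x-\theta^s+\frac{\theta^s}{4}(x-s).$$
This function is convex and vanishes at $s$ and $s+1$. Moreover, $f(s+2)=\theta^s/16$ and $f(s-1)=\theta^{s-1}/16$. Hence $f\ge\theta^s/16$ at all other integers. The price of the bundle minus its quota is
$$\sum_{i=1}^3f(s_i)+\frac{\theta^s}{4}\Big(3s+2-\sum_{i=1}^3s_i\Big),$$
which is at least $\theta^s/16$ if the bundle is irregular. An irregular level-$S$ bundle exceeds its quota by at least $\theta^{S-1}-\theta^S\ge\theta^S/16$.

The total excess is at most the total quota of the unused anchors. Every quota is at most 3, so $\sum_s b_s\theta^s\le96D$. Let $d_s$ count the level-$s$ anchors that are unused or lie in irregular bundles. Since $1/q_s\le\theta^s/r$,
$$\sum_{s=0}^S\frac{d_s}{q_s}\le\frac{98D}{r}.\tag{1}$$

Next, let $h_s$ count the regular level-$s$ bundles whose stage-$s$ part is a bonus part. The input bundles take at least $r-2D$ of the $r$ bonus parts of stage 0, so $h_0\le2D$.

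For $s<S$, each of the other $q_s-d_s-h_s$ regular level-$s$ bundles needs bonuses totalling at least $u_s$ from stage $s+1$. This takes two bonus parts when $s$ is even and at least one when $s$ is odd. In both cases it takes at least $q_{s+1}/q_s$ of the $q_{s+1}$ available. Therefore
$$\frac{h_{s+1}}{q_{s+1}}\le\frac{h_s+d_s}{q_s}.$$
Summing these inequalities and using (1) gives $h_S+d_S\le100DQ/r$.

Finally, $Q-d_S-h_S$ level-$S$ bundles contain a plain part of stage $S$. Each needs a $G_t$-part of grade $m$. There are only $Q$ such parts, so at most $h_S+d_S$ remain for the bulk. ∎

*Proof of Proposition 1.* Lemma 6 gives the first property. For the second, take the side $t$ from Lemma 7. Consider a bulk bundle of $\mathcal F$ with index $j$. Let $a$ be the grade of its $G_t$-part and $b$ the grade of its other part. Nonnegative base score means that $(a+1)+b\ge2j$. Hence the integer
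$$\Phi=(a+1)^2+b^2-2j^2$$
is nonnegative, and it vanishes only if $a+1=b=j$. In that case the bundle has base score zero and $\sigma_t$-score $-1$. Every $t$-acceptable bulk bundle thus has $\Phi\ge1$.

Put $W=Q\sum_{i=1}^m i^2$. Summing over the bulk bundles of $\mathcal F$ and using Lemma 8 gives
$$\sum(a+1)^2\le W+\frac{100DQ}{r}(m+1)^2,\qquad \sum b^2\le W,\qquad \sum j^2\ge W-Dm^2.$$
Since $m\le95$ and $Q\ge r=10^6D$,
$$\sum\Phi\le\frac{100D(m+1)^2}{r}\,Q+2Dm^2\le2Q.$$
So at most $2Q$ bulk bundles are $t$-acceptable. There are fewer than $10Q$ other anchors. At most $12Q\le N/4$ members of $\mathcal F$ are therefore $t$-acceptable. ∎

## 5 Approximate MMA1 Allocations for Asymmetric Agents

We now allow unequal weights. Like the counterexample in [3], our instance has one heavy agent. We force a light agent to take enough goods that the heavy agent can imagine one for everybody else, even after discarding a good.

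**Theorem 9.** *Consider additive goods instances with $n$ agents and $\max_{i,j}w_i/w_j\le\rho$.*

1. *If $n\ge4$ and $\rho\ge n^2$, some instance has no $(n/\sqrt\rho)$-MMA1 allocation.*
2. *For every $n\ge2$, a $\frac{1}{n+\sqrt{n\rho}}$-MMA1 allocation exists and can be computed in polynomial time.*

*Thus the optimal ratio is $\Theta(\rho^{-1/2})$ for every fixed $n\ge4$.*

*Proof.* For the first statement, put $\alpha=n/\sqrt\rho$ and $g=\lceil n/\alpha\rceil$. Agent 1 has weight $\rho$, and the other, *light*, agents have weight 1. There are two special goods and $(n-2)g+n$ ordinary goods. Agent 1 values every good at 1. The light agents value ordinary goods at 1 and special goods at $\rho g$.

Suppose that an $\alpha$-MMA1 allocation exists. Some light agent $i$ has no special good, because $n-1\ge3$. Assume that $|A_i|\le n-1$. After any one good is discarded, $A_{-i}$ still contains a special good and $(n-2)g$ ordinary goods. Giving the special good to agent 1 and $g$ ordinary goods to each other light agent shows that her share is at least $g$. But $v_i(A_i)<n\le\alpha g$, a contradiction. Hence $|A_i|\ge n$.

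After agent 1 discards a good, at least $n-1$ goods therefore remain outside her bundle. Giving one to each light agent shows that her share is at least $\rho$. However,
$$v_1(A_1)\le(n-2)g+2<n^2/\alpha=\alpha\rho,$$
again a contradiction.

For the second statement, order the agents so that $w_1\ge\cdots\ge w_n$, and let $q=\lceil\sqrt{n\rho}\,\rceil$. In each round, agents $1,\ldots,n$ pick in turn, after which agent 1 picks $q$ more times. Each pick is a favorite remaining good, and the process stops when no goods remain.

An agent $i\ge2$ discards the first good picked. In any division of the remaining goods of $A_{-i}$, some agent $j<i$ receives none of picks $2,\ldots,i-1$. All goods in that bundle $Z_j$ were picked after agent $i$'s first turn. Agent $i$ values each of her picks at least as much as each of the next $n+q-1$ picks. Since $w_i\le w_j$,
$$\frac{w_i}{w_j}v_i(Z_j)\le(n+q-1)\,v_i(A_i)\le(n+\sqrt{n\rho})\,v_i(A_i).$$

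Agent 1 discards the second good picked, if there is one. In any division of the remaining goods of $A_{-1}$, some agent $j\ge2$ receives none of picks $3,\ldots,n$. That bundle $Z_j$ consists of goods picked by other agents after the first round. Each round has at most $n-1$ such picks. Agent 1 values each of them no more than any of her $q$ closing picks in the preceding round. Therefore
$$\frac{w_1}{w_j}v_1(Z_j)\le\frac{\rho(n-1)}{q}\,v_1(A_1)\le\sqrt{n\rho}\;v_1(A_1).\qquad∎$$

## 6 Conclusion

Maximin-awareness behaves differently for additive goods and additive chores. For chores, removing one item always suffices [3]. For goods, no fixed number of removals suffices even with equal weights, and the worst-case relative loss is $\Omega(1/\log n)$. With unrestricted weights and at least four agents, no positive approximation of MMA1 can be guaranteed.

The best MMAX ratio valid for all numbers of symmetric agents is at least 0.618 and, by Theorem 3, strictly below 1. Our proof does not give a numerically useful upper bound on it. It would be interesting to find one, and to determine the fewest symmetric agents for which MMA1 can fail.
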